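\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\tilde D}
\newcommand{\tp}{\tilde p}
\newcommand{\bn}{\bar\nu}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Resolution Limits of Dynamic PET in the Presence of Flow: Sharp Stability and Minimax Rates in a Three-Compartment Model with Distinct Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
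\maketitle

\begin{abstract}
We determine how accurately perfusion can be reconstructed from one dynamic PET scan in the transport-reaction-diffusion model of Reips, Burger and Engbers, where only the sum of the arterial, tissue and venous activities is seen. We assume that the three diffusion coefficients are positive and pairwise different, that the parameters are sufficiently smooth and known outside an interior region, and that the known bolus satisfies a rank condition, which we show to be generic. We prove a Lipschitz stability estimate for all fifteen coefficient functions, without any smallness assumption. For the exchange rates it loses exactly four derivatives. The sharp loss is three if the diffusion coefficients are known, and two if the velocities are known as well.

For Poisson data with dose $n$ and positive background, and exchange rates of Sobolev smoothness $s\geq30$, we show that direct reconstruction by penalized likelihood attains the $L^2$ rate $n^{-s/(2s+12)}$ and that this is the minimax rate. With a smaller penalty the same method estimates smooth regional averages of perfusion efficiently at the rate $n^{-1/2}$.
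\end{abstract}

\section{Introduction}

Dynamic Positron Emission Tomography (PET) follows a radioactive tracer in space and time in order to quantify physiological parameters such as perfusion. The usual kinetic models are systems of ODEs, which treat each region as isolated from its neighbours. This is hard to justify for small regions, since blood carries the tracer from one to the next. Reips, Burger and Engbers \cite{RBE} therefore proposed a system of three PDEs for the activity in arteries, tissue and veins. Its parameter $p$ consists of three diffusion coefficients $D_i$, three velocity fields $V_i$ and three exchange rates $k_i$, where $k_1$ and $k_2$ describe perfusion. Related field models are used in MRI and ultrasound (cf.\ \cite{Sourbron,Externbrink}).

Let $G$ map the parameters to the total activity and let $K$ be the PET operator. The data are the events $y_1,y_2,\dots$ of a Poisson process with intensity
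\begin{equation}\label{eq:data}
 n\lambda_p,\qquad \lambda_p=KG(p)+b,
\end{equation}
where $n$ measures the dose and $b$ is the background. The approach of \cite{RBE} is to reconstruct $p$ directly from these data by minimizing a functional of the form
\begin{equation}\label{eq:J}
 \mathcal J(p)=\int\lambda_p\,dy-\frac1n\sum_e\log\lambda_p(y_e)+\alpha\mathcal R(p).
\end{equation}
The hope expressed there is that time-independent parameters can be recovered well even from few counts. This leads to the question of which accuracy a given dose permits, and whether \eqref{eq:J} achieves it.

Here we answer both questions at the level of rates, under the following restrictions. The diffusion coefficients are positive and pairwise different. The parameters are known outside an interior region, and $(D,V,k)\in H^{s+2}\times H^{s+1}\times H^s$ with $s\geq30$. The background is positive. The bolus is known and satisfies a rank condition, which holds for generic boluses. Then the minimax $L^2$ error for the exchange rates is as follows, and it is attained by \eqref{eq:J} with a Sobolev penalty of order $s$.
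\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Unknown parameters & Derivatives lost from $G(p)$ to $k$ & Minimax rate for $k$\\
\hline
$k$ & $\nu=2$ & $n^{-s/(2s+8)}$\\
$V,k$ & $\nu=3$ & $n^{-s/(2s+10)}$\\
$D,V,k$ & $\nu=4$ & $n^{-s/(2s+12)}$\\
\hline
\end{tabular}
\end{center}
Perfusion defects, i.e.\ regions where $k_1=k_2=0$, are allowed. Smooth regional averages behave much better, as they can be estimated at the rate $n^{-1/2}$ with the optimal variance.

The loss of four derivatives in a second order model is caused by an approximate symmetry. If a rapidly varying fraction $\theta(x)$ of the arterial tracer is relabelled as tissue tracer, the total activity does not change. The relabelled concentrations almost solve the model again, with $D_1$, $V_1$ and $k_1$ changed by terms of the size of $\theta$, $\nabla\theta$ and $\Delta\theta$. This hides two derivatives beyond the usual parabolic smoothing. Our main analytical result is that nothing more can be hidden, even by parameters far from the true ones.

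Earlier work on such models concerns identifiability. It has been studied for ODE models in PET \cite{Holler}, for one-dimensional perfusion models \cite{Shalom}, and for a three-state transport system with constant coefficients observed through its total density \cite{Ceccarelli}. For a single Fokker--Planck equation, Yu and Li \cite{YuLi} show that one generic solution determines drift and diffusion. Our rank condition is the analogue for systems of theirs, and is related to the conditions of Bal and Uhlmann \cite{BalUhlmann}. In those works the solution is observed, so that the equation is a linear relation for the coefficients. Here none of the three components is observed. For parabolic systems, Lipschitz estimates from one component are proved in \cite{CGR,BCGY} by the method of Bukhgeim and Klibanov \cite{BK}. They use in addition a snapshot of all components, and the diffusion coefficients are known.

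On the statistical side, minimax rates for static PET go back to \cite{JS}. For nonlinear PDE problems the standard approach combines a bound on the prediction error with a stability estimate (cf.\ \cite{NGW}). It is suited to problems where the inverse map loses as many derivatives as the forward map gains, whereas our forward map gains two and its inverse loses four. We use instead a linearization of the penalized likelihood in the spirit of \cite{CoxOS,Spokoiny}. The result on regional averages is not automatic either, since the analogous statement fails for Darcy's problem \cite{NP}. We are not aware of earlier sharp stability estimates or minimax rates for a multi-compartment flow model.

Section 2 introduces the model and its forward estimates. Section 3 is devoted to stability and Section 4 to the convergence of the variational method. In Section 5 we prove that both results are optimal. A unique continuation lemma is proved in the Appendix.

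\section{The Three-Compartment Flow Model}

We first fix the setting and collect the properties of the forward problem.

Let $\Omega\subset\R^3$ be bounded and connected with smooth boundary. The indices $1,2,3$ stand for arteries, tissue and veins, and are counted modulo $3$. For $p=(D_i,V_i,k_i)_{i=1}^3$ and a known decay rate $\mu$, the model of \cite{RBE} reads
\begin{equation}\label{eq:model}
 \partial_tC_i=(L_pC)_i:=\nabla\cdot(D_i\nabla C_i+V_iC_i)-(\mu+k_i)C_i+k_{i-1}C_{i-1}.
\end{equation}
We consider an arterial bolus without further inflow,
\begin{equation}\label{eq:bc}
 (D_i\nabla C_i+V_iC_i)\cdot\mathbf n=V_i^{out}C_i\quad\text{on }\partial\Omega,\qquad C(\cdot,0)=(C^0,0,0),
\end{equation}
with known, smooth and time-independent $V_i^{out}$. We write $S(p)=C$ and $G(p)=C_1+C_2+C_3$. The duration $T>0$ of the scan is arbitrary, and $L^2H^\sigma$ stands for $L^2(0,T;H^\sigma(\R^3))$.

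\subsection{Admissible Parameters}

The following assumptions are in force throughout.
\begin{itemize}
\item The region of interest $\Omega_0\Subset\Omega$ is open with smooth boundary. The bolus satisfies $0\leq C^0\in C_c^\infty(\omega)$ for a ball $\omega\Subset\Omega\setminus\overline\Omega_0$. We fix a smooth open set $\Omega_1$ with $\Omega_0\Subset\Omega_1\Subset\Omega\setminus\overline\omega$.
\item Outside $\Omega_0$ the parameters agree with a known $p^*\in C^\infty(\overline\Omega)$. The $D_i^*$ are positive and pairwise different at every point, $k_i^*\geq0$, and $k_1^*k_2^*>0$ on $\omega$.
\end{itemize}
A perturbation of $p=(D,V,k)$ is written $h=(d,v,\kappa)$. Let $\cH^\sigma$ be the space of perturbations supported in $\overline\Omega_0$ with finite norm
\[
 \|h\|_\sigma^2=\|d\|_{H^{\sigma+2}(\R^3)}^2+\|v\|_{H^{\sigma+1}(\R^3)}^2+\|\kappa\|_{H^\sigma(\R^3)}^2 .
\]
Perturbations in $C_c^\infty(\Omega_0)$ are dense in it. We treat three cases at once, and the restriction in each case is part of the definition of $\cH^\sigma$:
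\[
 \nu=4:\ \text{no restriction},\qquad \nu=3:\ d=0,\qquad \nu=2:\ d=0,\ v=0 .
\]
The admissible set is
\[
 \cD=\{p\in p^*+\cH^{16}:\ \|p-p^*\|_{16}\leq R,\ D_i\geq\delta_0,\ |D_i-D_{i+1}|\geq\delta_0,\ k_i\geq-\eta\}.
\]
Here $R,\delta_0>0$ and $\eta\in(0,1]$ are any constants for which $p^*$ satisfies the inequalities strictly. Parameters with this property are called \emph{interior}. The margin $\eta$ allows parameters with perfusion defects to be interior.

Since $\Omega$ is connected, the sign of $D_i-D_{i+1}$ is fixed, so $\cD$ is convex. The coefficients of $L_p$ in nondivergence form are bounded in $C^{14}$ on $\cD$. We give $\cD$ the topology of the norm
\[
 |h|=\|d\|_{C^1}+\|v\|_{C^1}+\|\kappa\|_{C^0}\lesssim\|h\|_2,
\]
in which it is compact.

\subsection{Estimates for the Forward Map}

\begin{lemma}\label{lem:forward}
The following statements hold uniformly for $p\in\cD$.
\begin{itemize}
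\item[(a)] $S(p)$ exists for all $t\geq0$ and is analytic for $t>0$ with values in $C^{14}(\overline\Omega_1)$. In this space it is bounded by $ce^{ct}$, and so is each of its time derivatives.
\item[(b)] As a map from the norm $|\cdot|$ into $C(\overline\Omega\times[0,T])$, $S$ is bounded and has bounded derivatives of every order.
\item[(c)] Let $-6\leq\sigma\leq2$, let $F\in L^2H^\sigma$ be supported in $\overline\Omega_0$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline\Omega_0$. The solution of $(\partial_t-L_p)w=F$, $w(0)=0$, with the boundary condition in \eqref{eq:bc}, satisfies
\[
 \|\chi w\|_{L^2H^{\sigma+2}}+\|(1-\chi)w\|_{L^2(\Omega\times(0,T))}\lesssim\|F\|_{L^2H^\sigma}.
\]
For $\sigma<0$ the solution is defined by density.
\end{itemize}
\end{lemma}

\begin{proof}
(a) $L_p$ generates an analytic semigroup on $L^2(\Omega)^3$, with a domain that does not depend on $p$. All $L_p^mC(0)$ belong to $C_c^\infty(\omega)^3$, so $\partial_t^mC=L_p^mC=e^{tL_p}L_p^mC(0)$. Interior elliptic regularity gives $\|f\|_{H^{16}(\Omega_1)}\lesssim\sum_{m\leq8}\|L_p^mf\|_{L^2}$, and $H^{16}\subset C^{14}$.

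(b) By parabolic $L^q$ theory (cf.\ \cite{LSU}), $\partial_t-L_p$ is an isomorphism onto $L^4$ from the space of functions in $W^{2,1}_4$ with zero initial value that satisfy the boundary condition. This space does not depend on $p$ and embeds into $C(\overline\Omega\times[0,T])$. The operator depends affinely and continuously on $p$ in the norm $|\cdot|$, so the Neumann series gives the claim.

(c) Extend the coefficients to $\R^3$ and let $w_0$ solve the equation there. The energy estimate for $(1-\Delta)^{(\sigma+1)/2}w_0$ gives $\|w_0\|_{L^2H^{\sigma+2}}\lesssim\|F\|_{L^2H^\sigma}$. Applying the same estimate to cut-offs of $w_0$ gains one derivative at a time, so $w_0$ is bounded in $L^2H^4$ on compact sets disjoint from $\overline\Omega_0$. Now $w=\chi w_0+w_1$, where $w_1$ solves the problem in $\Omega$ with the source $[L_p,\chi]w_0\in L^2H^3$. The usual energy and interior estimates apply to $w_1$.
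\end{proof}

The operator $L'_h=L_{p+h}-L_p$ does not depend on $p$. It is given by
\begin{equation}\label{eq:Lh}
\begin{gathered}
 (L'_hC)_i=d_i\Delta C_i+\beta_i\cdot\nabla C_i+q_iC_i+\kappa_{i-1}C_{i-1},\\
 \beta_i=\nabla d_i+v_i,\qquad q_i=\nabla\cdot v_i-\kappa_i .
\end{gathered}
\end{equation}
Its coefficients are tied together by the conservation of mass,
\begin{equation}\label{eq:mass}
 q_i+\kappa_i=\nabla\cdot\beta_i-\Delta d_i .
\end{equation}
For $p,\tp\in\cD$ we define a linear operator by
\begin{equation}\label{eq:A}
 A_{p,\tp}h=U=w_1+w_2+w_3,\qquad (\partial_t-L_{\tp})w=L'_hS(p),\quad w(0)=0,
\end{equation}
with the same boundary condition. It represents both differences and derivatives:
\[
 G(\tp)-G(p)=A_{p,\tp}(\tp-p),\qquad G'(p)=A_{p,p}.
\]

\section{Stability of the Inverse Problem}

Our goal in this section is a lower bound for $A_{p,\tp}$. As in other problems with interior data (cf.\ \cite{KS,Bal}), it will follow from an elliptic estimate and injectivity. We derive both from one set of identities, which separates the three compartments.

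\subsection{Choice of the Bolus}

\begin{defi}
The bolus $C^0$ \emph{excites} $p$ if, for $C=S(p)$ and every $x\in\overline\Omega_0$, the $30$ functions $t\mapsto\partial^\gamma C_j(x,t)$, $|\gamma|\leq2$, $j=1,2,3$, are linearly independent on $(0,T)$.
\end{defi}

By Lemma \ref{lem:forward}(a),(b) and interpolation, the parameters excited by a given bolus form an open subset of $\cD$. We show that every parameter is excited by generic boluses. The last step of the proof is a dimension count of Whitney type, as used for random experiments in \cite{ASS}.

\begin{prop}\label{prop:generic}
Let $p\in\cD$ and let $g_1,g_2,\ldots\in C_c^\infty(\omega)$ have dense span in $L^2(\omega)$. There is $M$ such that, for every $g_0\in C_c^\infty(\omega)$ and almost every $a\in\R^M$, the initial value $C^0=g_0+\sum_{m=1}^Ma_mg_m$ excites $p$.
\end{prop}

Nonnegative boluses are obtained by taking all $g_m$ and $a_m$ nonnegative.

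\begin{proof}
Write $L=L_p$ and let $j_xf\in\R^{30}$ collect the derivatives of order at most two of $f$ at $x$. Fix $x\in\overline\Omega_0$ and a unit vector $\ell\in\R^{30}$. For large real $\zeta$, interior Schauder estimates show that
\[
 \langle\varphi^\zeta,f\rangle=\ell\cdot j_x(\zeta-L)^{-1}f
\]
defines a distribution of order at most one on $\Omega$. On $\Omega\setminus\{x\}$ it is an $H^2_{loc}$ solution of $L^*\varphi^\zeta=\zeta\varphi^\zeta$. We claim that the functions $\varphi_1^\zeta|_\omega$ span a space of infinite dimension.

Suppose not. The adjoint equations read
\[
 k_i\varphi^\zeta_{i+1}=(\zeta+\mu+k_i)\varphi^\zeta_i-\nabla\cdot(D_i\nabla\varphi^\zeta_i)+V_i\cdot\nabla\varphi^\zeta_i .
\]
Since $k_1k_2>0$ on $\omega$, the vectors $\varphi^\zeta|_\omega$ then also span a space of finite dimension. Eigenfunctions with different eigenvalues are independent, so $\varphi^\zeta|_\omega=0$ for all but finitely many $\zeta$. A solution of $|\Delta\varphi|\leq c(|\varphi|+|\nabla\varphi|)$ on a connected open set vanishes if it vanishes on a ball \cite{Aronszajn}. Hence these $\varphi^\zeta$ are supported at $x$.

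For test functions $g$ we have $\langle\varphi^\zeta,(\zeta-L)g\rangle=\ell\cdot j_xg$. The right side contains no third derivatives of $g$, so $\varphi^\zeta=c^\zeta\delta_x$ with $c^\zeta\in\R^3$. Comparing second derivatives shows that $c^\zeta$ does not depend on $\zeta$. Using two values of $\zeta$ we get $c^\zeta=0$ and thus $\ell=0$. This contradiction proves the claim.

Consequently there are $\zeta_1,\dots,\zeta_{33}$ and $M$ such that the matrix $(\langle\varphi_1^{\zeta_r},g_m\rangle)_{r\leq33,\,m\leq M}$ has rank $33$. The $C^1$ map
\[
 (a,x',\ell')\mapsto\big(\ell'\cdot j_{x'}(\zeta_r-L)^{-1}(C^0,0,0)\big)_{r\leq33}
\]
is therefore a submersion for all $a$ and all $(x',\ell')$ near $(x,\ell)$ in the $32$-dimensional manifold $\Omega_1\times\mathbb S^{29}$. Its zero set has dimension $M-1$ and projects to a null set of $a\in\R^M$. Finitely many such neighbourhoods cover $\overline\Omega_0\times\mathbb S^{29}$, and we use the largest $M$ for all of them.

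If $C^0$ does not excite $p$, then $\ell\cdot j_xC(t)=0$ on $(0,T)$ for some $(x,\ell)$, and by analyticity for all $t>0$. Taking Laplace transforms shows that $a$ lies in one of the null sets.
\end{proof}

\subsection{Separation of the Compartments}

We shall use the next computation in two situations, described by a Hilbert space $H$ and a space $\Psi\subset H$ of test elements:
\begin{itemize}
\item[(I)] $H=L^2(0,T)$ and $\Psi=C_c^\infty(0,T)$.
\item[(II)] $H=\Psi=\R^M$, and $\partial_t$ denotes a matrix $\operatorname{diag}(\zeta_1,\dots,\zeta_M)$.
\end{itemize}
In both cases the adjoint $\partial_t^*$ maps $\Psi$ to itself. The \emph{frames} of an $H$-valued function $f$ are the scalar functions $\langle f(\cdot),\psi\rangle_H$ with $\psi\in\Psi$. The symbol $\cO_m(f)$ denotes a linear combination, with $C^8$ coefficients, of spatial derivatives of order at most $m$ of the components of $f$, or of finitely many of their frames if $f$ is $H$-valued. The coefficients do not depend on $h$ or $w$.

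\begin{lemma}\label{lem:sep}
Let $p,\tp\in\cD$ and $\Omega_0\Subset\Omega'\Subset\Omega_1$. Let $C\in C^{14}(\overline{\Omega'};H)^3$ and $w\in H^{-4}_{loc}(\Omega';H)^3$ satisfy
\[
 \partial_tC=L_pC,\qquad\partial_tw=L_{\tp}w+L'_hC\qquad\text{on }\Omega',
\]
where $h\in\cH^{-6}$. Assume that the $30$ vectors $\partial^\gamma C_j(x)\in H$, $|\gamma|\leq2$, are independent for every $x\in\overline{\Omega'}$. Put $U=\sum_iw_i$ and $r_j=\tD_j/\tD_{j+1}$. Then there is a vector $Y=\cO_0(w)$ with finitely many scalar components such that, on $\Omega'$,
\begin{align}
 q_j+r_j\kappa_j&=\cO_2(U)+\cO_1(w),\label{eq:s1}\\
 (\beta,d)&=\cO_2(U)+\cO_0(w)+\cO_1(Y),\label{eq:s2}\\
 \Delta Y&=\cO_0(\beta,d)+\cO_1(w),\label{eq:s3}\\
 \kappa&=\cO_\nu(U)+\cO_1(w)+\cO_2(Y).\label{eq:s4}
\end{align}
\end{lemma}

The point is that second derivatives of $w$ enter \eqref{eq:s4} only through $U$ and $Y$, and that $Y$ is smoother than $w$ by \eqref{eq:s3}.

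\begin{proof}
\emph{Step 1: Expansion of $w$ in the derivatives of $C$.} By compactness there are finitely many $\psi_m\in\Psi$ such that the matrix $(\langle\partial^\gamma C_j(x),\psi_m\rangle)$ has rank $30$ on $\overline{\Omega'}$. Its pseudoinverse gives a dual family $\psi_{j\gamma}(x)=\sum_mc^m_{j\gamma}(x)\psi_m$ with $c^m_{j\gamma}\in C^{12}$ and
\[
 \langle\partial^{\gamma'}C_{j'},\psi_{j\gamma}\rangle=\delta_{jj'}\delta_{\gamma\gamma'},\qquad|\gamma|,|\gamma'|\leq2 .
\]
Define a matrix differential operator $P$ and a remainder $z$ by
\[
 P^\gamma_{ij}=\langle w_i,\psi_{j\gamma}\rangle,\qquad P=\sum_{|\gamma|\leq2}P^\gamma(x)\partial^\gamma,\qquad z=w-PC .
\]
The $P^\gamma$ and all frames of $z$ are $\cO_0(w)$. Moreover,
\begin{equation}\label{eq:columns}
 \langle z_i,\psi_{j\gamma}\rangle=0,\qquad\sum_iP^\gamma_{ij}=\cO_0(U).
\end{equation}
Let $Y'$ collect the $P^\gamma$ with $|\gamma|=1$. Let $Y''$ collect the $P^\gamma$ with $|\gamma|=2$ and the frames $\langle z,\psi_m\rangle$ and $\langle z,\partial_t^*\psi_m\rangle$. Put $Y=(Y',Y'')$, and write $\mathcal E$ for any term of the form $\cO_0(Y')+\cO_1(Y'')$. In Steps 1 and 2 all coefficients are in $C^{10}$.

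Since $\partial_t(PC)=PL_pC$, we have
\begin{equation}\label{eq:z}
 \tD_i^{-1}\big((\partial_t-L_{\tp})z\big)_i=\tD_i^{-1}\big((L'_h+L_{\tp}P-PL_p)C\big)_i=:\sum_j\sum_{|\gamma|\leq4}F^\gamma_{ij}\,\partial^\gamma C_j ,
\end{equation}
where the $F^\gamma$ are obtained by expanding the operator with the Leibniz rule. For $|\gamma|=3,4$ they involve only $Y'$ and at most one derivative of the $P^{\gamma'}$ with $|\gamma'|=2$. Thus $F^\gamma=\mathcal E$ for these $\gamma$.

Now pair \eqref{eq:z} with $\psi_{j\gamma}$. The left side becomes $\cO_1(Y'')$, because \eqref{eq:columns} gives
\[
 \langle\Delta z_i,\psi_{j\gamma}\rangle=-\sum_m\big(2\nabla c^m_{j\gamma}\cdot\nabla+\Delta c^m_{j\gamma}\big)\langle z_i,\psi_m\rangle .
\]
Hence $F^\gamma=\mathcal E$ also for $|\gamma|\leq2$. Writing out these coefficients, we find
\begin{align}
 \Delta P^0_{ij}+\frac{\delta_{ij}q_j+\delta_{i,j+1}\kappa_j}{\tD_i}&=\cO_1(w),\label{eq:o0}\\
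 \Delta P^{e_l}_{ij}+2\partial_lP^0_{ij}+\frac{\delta_{ij}\beta_{j}\cdot e_l}{\tD_j}&=\cO_0(w)+\cO_1(Y),\label{eq:o1}\\
 \Delta P^\gamma_{ij}+2\sum_{l:\,\gamma_l>0}\partial_lP^{\gamma-e_l}_{ij}+\iota_\gamma\Big[\Big(1-\frac{D_j}{\tD_i}\Big)P^0_{ij}+\frac{\delta_{ij}d_j}{\tD_j}\Big]&=\mathcal E\qquad(|\gamma|=2).\label{eq:o2}
\end{align}
Here $\iota_\gamma=1$ if $\gamma\in\{2e_1,2e_2,2e_3\}$ and $\iota_\gamma=0$ otherwise. Pairing \eqref{eq:z} with $\psi=\psi_m$ or $\psi=\partial_t^*\psi_m$, and using $\langle z,\partial_t^*\psi\rangle=\cO_0(w)$, gives in addition
\begin{equation}\label{eq:zframes}
 \Delta\langle z,\psi\rangle=\cO_0(w)+\cO_1(Y).
\end{equation}
Equations \eqref{eq:o1}--\eqref{eq:zframes} imply \eqref{eq:s3}.

\emph{Step 2: Summation over the compartments.} Sum \eqref{eq:o0}, \eqref{eq:o1} and, for $\gamma=2e_1$, \eqref{eq:o2} over $i$, and use \eqref{eq:columns}. We obtain \eqref{eq:s1}, the claim for $\beta$ in \eqref{eq:s2}, and
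\begin{equation}\label{eq:d}
 d_j=\tD_jD_j\sum_i\frac{P^0_{ij}}{\tD_i}+\cO_2(U)+\mathcal E .
\end{equation}
This completes \eqref{eq:s2}. Inserting it into \eqref{eq:o2} and recalling \eqref{eq:zframes}, we also get
\begin{equation}\label{eq:Y2}
 \Delta Y''=\cO_2(U)+\cO_0(w)+\cO_1(Y).
\end{equation}

\emph{Step 3: Conservation of mass.} By \eqref{eq:mass} and \eqref{eq:s1},
\begin{equation}\label{eq:kappa}
 (1-r_j)\kappa_j+\Delta d_j=\nabla\cdot\beta_j+\cO_2(U)+\cO_1(w).
\end{equation}
The factor $1-r_j$ is bounded away from zero. For $\nu=2$ we have $d=\beta=0$, which gives \eqref{eq:s4}. For $\nu=3$ we have $d=0$, and \eqref{eq:s4} follows from \eqref{eq:s2}.

For $\nu=4$ let $\equiv$ denote equality up to $\cO_4(U)+\cO_1(w)+\cO_2(Y)$. The right side of \eqref{eq:kappa} is $\equiv0$. By \eqref{eq:Y2} we also have $\Delta\mathcal E=\cO_2(Y)+\cO_1(\Delta Y'')\equiv0$. Apply $\Delta$ to \eqref{eq:d}, then use \eqref{eq:o0} and $q_j\equiv-r_j\kappa_j$:
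\[
 \Delta d_j\equiv\tD_jD_j\sum_i\frac{\Delta P^0_{ij}}{\tD_i}
 \equiv-\tD_jD_j\Big(\frac{q_j}{\tD_j^2}+\frac{\kappa_j}{\tD_{j+1}^2}\Big)
 \equiv\frac{D_j}{\tD_{j+1}}(1-r_j)\kappa_j .
\]
Thus \eqref{eq:kappa} becomes
\[
 \Big(1-\frac{\tD_j}{\tD_{j+1}}\Big)\Big(1+\frac{D_j}{\tD_{j+1}}\Big)\kappa_j\equiv0 .
\]
Both factors are bounded away from zero, however far $\tp$ is from $p$. This proves \eqref{eq:s4}.
\end{proof}

\subsection{Uniqueness and Lipschitz Stability}

Let $\cN\subset\cD$ be a compact set of parameters excited by $C^0$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline\Omega_0$. Choose $\Omega'\Subset\{\chi=1\}$ so close to $\overline\Omega_0$ that the independence condition holds on $\overline{\Omega'}$ for all $p\in\cN$. In situation (I) the same $\psi_m$ serve for all $p\in\cN$. The coefficients in Lemma \ref{lem:sep} are then bounded uniformly for $p\in\cN$ and $\tp\in\cD$.

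\begin{lemma}\label{lem:elliptic}
Let $p\in\cN$, $\tp\in\cD$ and $-\frac92\leq\sigma\leq2$. If $h\in\cH^{\sigma-1}$ and $\chi A_{p,\tp}h\in L^2H^{\sigma+\nu}$, then $h\in\cH^\sigma$ and
\[
 \|h\|_\sigma\lesssim\|\chi A_{p,\tp}h\|_{L^2H^{\sigma+\nu}}+\|h\|_{\sigma-1}.
\]
\end{lemma}

\begin{proof}
Each inclusion below comes with a bound by the right side. By Lemma \ref{lem:forward}(c), $w\in L^2H^{\sigma+1}$ on $\Omega'$. Since $\beta,d\in H^\sigma$, equation \eqref{eq:s3} gives $Y\in H^{\sigma+2}_{loc}(\Omega')$. Then \eqref{eq:s4} and \eqref{eq:s1} give $\kappa,q\in H^\sigma$, which settles the case $\nu=2$. For $\nu\geq3$ we get $\beta\in H^{\sigma+1}$ from \eqref{eq:s2}. Finally, \eqref{eq:mass} gives $d\in H^{\sigma+2}$, and so $v=\beta-\nabla d\in H^{\sigma+1}$.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $p\in\cN$, $\tp\in\cD$ and $h\in\cH^{-9/2}$. If $\chi A_{p,\tp}h=0$, then $h=0$.
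\end{lemma}

\begin{proof}
Repeated use of Lemma \ref{lem:elliptic} gives $h\in\cH^2$. The pair $(C,w)$, with $C=S(p)$ and $w$ from \eqref{eq:A}, evolves under a triangular operator with diagonal entries $L_p$ and $L_{\tp}$. The off-diagonal entry $(\zeta-L_{\tp})^{-1}L'_h(\zeta-L_p)^{-1}$ of its resolvent is $O(|\zeta|^{-1})$ in the usual sector, so it generates an analytic semigroup. Hence $U=0$ on $\Omega'$ for all $t>0$. The Laplace transforms are bounded and holomorphic for $\operatorname{Re}\zeta\geq\zeta_0$ with values in $L^2$, and on $\Omega'$ they satisfy
\[
 \zeta\hat C=L_p\hat C,\qquad\zeta\hat w=L_{\tp}\hat w+L'_h\hat C,\qquad\textstyle\sum_i\hat w_i=0 .
\]

\emph{Step 1: $\hat w$ vanishes on $\Omega'\setminus\overline\Omega_0$.} Let $B_{2\rho}\Subset\Omega'\setminus\overline\Omega_0$ be a ball and $f=\hat w(\zeta)$. There $h=0$ and $\Delta f_i=\zeta f_i/D_i^*+\cO_1(f)$. In this step the $\cO$-terms have smooth coefficients independent of $\zeta$. Applying $\Delta$ twice to $\sum_if_i=0$ gives
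\[
 \zeta\sum_i\frac{f_i}{D^*_i}=\cO_1(f),\qquad\zeta^2\sum_i\frac{f_i}{(D^*_i)^2}=\zeta\,\cO_1(f)+\cO_2(f).
\]
The Vandermonde matrix of the $1/D_i^*$ is invertible, so
\[
 f=\zeta^{-1}\cO_1(f)+\zeta^{-2}\cO_2(f).
\]
For $\delta\leq1$ with $\delta^2|\zeta|\leq1$, rescaled interior estimates give $\|f\|_{H^m(B_r)}\leq c\delta^{-m}\|f\|_{L^2(B_{r+\delta})}$ for $m=1,2$. Take $\delta=a/|\zeta|$ with a large constant $a$. For large $|\zeta|$ and $\rho\leq r\leq2\rho-\delta$ we obtain
\[
 \|f\|_{L^2(B_r)}\leq c(a^{-1}+a^{-2})\|f\|_{L^2(B_{r+\delta})}\leq\tfrac12\|f\|_{L^2(B_{r+\delta})}.
\]
Iteration yields $\|\hat w(\zeta)\|_{L^2(B_\rho)}\lesssim e^{-c'|\zeta|}$ with $c'>0$. A bounded holomorphic function $g\not\equiv0$ on the half plane satisfies $\int\log|g(\zeta_0+iy)|(1+y^2)^{-1}dy>-\infty$. Therefore $\hat w=0$ on $B_\rho$.

\emph{Step 2: Continuation into $\Omega_0$.} The Laplace transform is injective. By compactness there are real $\zeta_1,\dots,\zeta_M>\zeta_0$ for which $(\hat C(\zeta_m))_m$ satisfies the independence condition in situation (II). Apply Lemma \ref{lem:sep} to $W=(\hat w(\zeta_m))_m$, for which $U=0$. By Step 1, $W$ and $Y=\cO_0(W)$ are $H^2$ functions with compact support in $\Omega'$. The lemma gives
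\[
 (\beta,d)=\cO_1(W),\qquad(q,\kappa)=\cO_1(W)+\cO_2(Y).
\]
Inserting this into the equation for $W$ and into \eqref{eq:s3}, we obtain the closed system
\[
 \Delta W=\cO_1(W)+\cO_2(Y),\qquad\Delta Y=\cO_1(W).
\]
Lemma A in the Appendix shows that $W=Y=0$. Hence $d$, $\beta$ and $\kappa$ vanish, and so does $h$.
\end{proof}

We can now state the main analytical result.

\begin{thm}\label{thm:stability}
Let $\cN\subset\cD$ be a compact set of parameters excited by $C^0$, let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline\Omega_0$, and let $-\frac92\leq\sigma\leq0$. There is $c$ such that, for all $p\in\cN$, $\tp\in\cD$ and $h\in\cH^\sigma$,
\begin{equation}\label{eq:stability}
 \|h\|_\sigma\leq c\|\chi A_{p,\tp}h\|_{L^2H^{\sigma+\nu}} .
\end{equation}
In particular, if all fifteen coefficient functions are unknown in $\Omega_0$, then
\[
 \|\tD-D\|_{H^2}+\|\tilde V-V\|_{H^1}+\|\tilde k-k\|_{L^2}\leq c\|\chi(G(\tp)-G(p))\|_{L^2H^4}.
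\]
\end{thm}

\begin{proof}
Otherwise there are $p_m\in\cN$, $\tp_m\in\cD$ and $h_m$ with $\|h_m\|_\sigma=1$ and $\chi A_{p_m,\tp_m}h_m\to0$ in $L^2H^{\sigma+\nu}$. Along a subsequence $p_m\to p$, $\tp_m\to\tp$, and $h_m\to h$ weakly in $\cH^\sigma$ and strongly in $\cH^{\sigma-1}$. Lemma \ref{lem:elliptic} shows that $h\neq0$. By Lemma \ref{lem:forward} and its proof, the operators $\chi A_{p_m,\tp_m}:\cH^{\sigma-1}\to L^2H^{\sigma}$ are uniformly bounded and converge on smooth perturbations. Hence $\chi A_{p,\tp}h=0$, which contradicts Lemma \ref{lem:inj}.
\end{proof}

\section{Convergence Rates for the Variational Regularization}

We return to the Poisson data \eqref{eq:data}. Let $\Sigma$ be a space of detector lines with finite measure. We assume that $K$ maps $C(\overline\Omega)$ linearly to bounded measurable functions on $\Sigma$, preserves positivity, and satisfies
\begin{equation}\label{eq:K}
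 \|Kf\|_{L^2(\Sigma)}\asymp\|f\|_{H^{-1/2}(\R^3)},
\end{equation}
where $f$ is extended by zero. This holds for the X-ray transform over all lines meeting $\Omega$ (cf.\ \cite[Theorem II.5.1]{Natterer}), also with known attenuation factors bounded above and below.

The background $b$ is a known bounded function on $\Sigma\times(0,T)$ with $b\geq b_0>0$. We take $\eta$ so small that $\lambda_p\geq b_0/2$ on $\cD$. This is possible because adding $\eta$ times a cut-off function to the rates makes them, and hence the activity, nonnegative. By the proof of Lemma \ref{lem:forward}(b), it changes the activity uniformly by $O(\eta)$.

Fix an integer $s\geq30$. Let $\hat p$ be any minimizer of \eqref{eq:J} over $\cD$ with
\[
 \mathcal R(p)=\tfrac12\|p-p^*\|_s^2 .
\]
Minimizers exist since $\cD$ is compact and $\mathcal J$ is lower semicontinuous. The true parameter $p$ ranges over a set $\cN$ with the following property:
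\begin{equation}\label{eq:N}
\begin{gathered}
 \cN\subset\cD\text{ is compact, }\cN-p^*\text{ is bounded in }\cH^s,\\
 \text{and every }p\in\cN\text{ is interior and excited by }C^0.
\end{gathered}
\end{equation}
The symbols $\OP$ and $\oP$ are uniform over $\cN$ unless $p$ is fixed.

Put $\bn=\nu+\frac12$. The Fisher information per unit dose is
\[
 I(g,g')=\int\frac{(KG'(p)g)(KG'(p)g')}{\lambda_p}\,dy .
\]
Theorem \ref{thm:stability} with $\sigma=-\bn$ and \eqref{eq:K} give, for $p\in\cN$, $\tp\in\cD$ and $g\in\cH^2$,
\begin{equation}\label{eq:info}
 \|\tp-p\|_{-\bn}\lesssim\|\lambda_{\tp}-\lambda_p\|_{L^2},\qquad\|g\|_{-\bn}^2\lesssim I(g,g).
\end{equation}

\subsection{Linearization of the Estimator}

Write $\alpha=\eps^{2s+2\bn}$ and $l(p)=\log\lambda_p$, and define
\begin{gather*}
 \xi(f)=\frac1n\sum_ef(y_e)-\int f\lambda_p\,dy,\\
 Q(g,g')=I(g,g')+\alpha\langle g,g'\rangle_s,\qquad\tn g^2=\|g\|_{-\bn}^2+\alpha\|g\|_s^2 .
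\end{gather*}
Then $\mathbb E\,\xi(f)^2=n^{-1}\int f^2\lambda_p\,dy$ and $\tn g^2\lesssim Q(g,g)$. Splitting the frequencies at $1/\eps$ gives
\begin{equation}\label{eq:interp}
 \|g\|_m\leq\eps^{-m-\bn}\tn g,\qquad-\bn\leq m\leq s .
\end{equation}

\begin{lemma}\label{lem:linear}
Assume \eqref{eq:N}, $\alpha\geq1/n$ and $\alpha\to0$. Then $h=\hat p-p$ satisfies, for all $g\in\cH^s$,
\[
 Q(h,g)=\xi(l'(p)g)-\alpha\langle p-p^*,g\rangle_s+\varrho(g),\qquad\sup_{\tn g\leq1}|\varrho(g)|=\oP(\sqrt\alpha).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the supremum of $|\xi(f)|$ over the functions $f=l'(\tp)g$ and $f=l''(\tp)(g,g')$ with $\tp\in\cD$ and $\|g\|_2,\|g'\|_2\leq1$. Bounded subsets of $\cH^2$ have metric entropy $O(\delta^{-3/2})$ at scale $\delta$ in the norm $|\cdot|$ (cf.\ \cite{BS}). By Lemma \ref{lem:forward}(b), our class of functions is uniformly bounded and has the same entropy bound in the supremum norm. The square root of this entropy is integrable at zero. For such a class, the expected supremum of a centred sum over $N$ independent identically distributed points is $O(\sqrt N)$ \cite[Theorem 2.14.2]{VW}. The number of events has mean and variance $O(n)$. Conditioning on it gives $\mathbb EZ\lesssim n^{-1/2}\leq\sqrt\alpha$.

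We have $\mathcal J=\Phi-\xi\circ l+\alpha\mathcal R$ with $\Phi(\tp)=\int(\lambda_{\tp}-\lambda_p\log\lambda_{\tp})\,dy$. The intensities are bounded above and below, so $\Phi(\tp)-\Phi(p)\gtrsim\|\lambda_{\tp}-\lambda_p\|_{L^2}^2$. Since $\cD$ is convex, $|\xi(l(\hat p)-l(p))|\leq Z\|h\|_2$. Thus $\mathcal J(\hat p)\leq\mathcal J(p)$, \eqref{eq:info} and \eqref{eq:interp} yield
\[
 \tn h^2\lesssim Z\eps^{-2-\bn}\tn h+\alpha .
\]
Hence $\tn h=\OP(\eps^{-2-\bn}\sqrt\alpha)$, and by \eqref{eq:interp}
\[
 \|h\|_2=\OP(\eps^{-4-2\bn}\sqrt\alpha),\qquad\|h\|_{16}=\OP(\eps^{s-18-\bn})=\oP(1).
\]
The set $\cN$ is compact in the norm of $\cH^{16}$, so its elements satisfy the inequalities defining $\cD$ with a uniform margin. With probability tending to one, $\hat p$ is therefore interior and $\mathcal J'(\hat p)=0$.

Expand this equation at $p$, using $\Phi'(p)=0$, $\Phi''(p)=I$ and the boundedness of $\Phi'''$. We obtain the stated identity with
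\[
 |\varrho(g)|\lesssim(\|h\|_2^2+Z\|h\|_2)\|g\|_2=\OP(\eps^{-10-5\bn}\alpha)\tn g=\OP(\eps^{s-10-4\bn})\sqrt\alpha\,\tn g .
\]
The last exponent is positive because $\bn\leq\frac92$ and $s\geq30$.
\end{proof}

\subsection{Parameter Maps and Regional Averages}

\begin{thm}\label{thm:upper}
Let $s\geq30$ and assume \eqref{eq:N}. Put $\eps_n=n^{-1/(2s+2\nu+4)}$ and $\alpha=\eps_n^{2s+2\nu+1}$. Then, uniformly for $p\in\cN$,
\[
 \|\hat k-k\|_{L^2}=\OP(\eps_n^s),\qquad\|\hat V-V\|_{L^2}=\OP(\eps_n^{s+1}),\qquad\|\hat D-D\|_{L^2}=\OP(\eps_n^{s+2}).
\]
\end{thm}

\begin{proof}
Here $\eps=\eps_n$ and $\alpha=\eps^{-3}/n$, so Lemma \ref{lem:linear} applies. It suffices to prove $\|h\|_{-m}=\OP(\eps^{s+m})$ for $m=0,1,2$.

Define $h^\xi\in\cH^s$ by $Q(h^\xi,g)=\xi(l'(p)g)$ for all $g\in\cH^s$. Lemma \ref{lem:linear} with $g=h-h^\xi$ gives $\tn{h-h^\xi}=\OP(\sqrt\alpha)$. By \eqref{eq:interp}, $\|h-h^\xi\|_{-m}=\OP(\eps^{s+m})$.

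Let $f$ be a bounded linear functional on $\cH^s$ and write $f=Q(\cdot,g_f)$. Then $f(h^\xi)=\xi(l'(p)g_f)$, so
\begin{equation}\label{eq:variance}
 \mathbb Ef(h^\xi)^2=\frac{I(g_f,g_f)}n\leq\frac{Q(g_f,g_f)}n=\frac1n\sup_{g\neq0}\frac{f(g)^2}{Q(g,g)}\lesssim\frac1n\sup_{g\neq0}\frac{f(g)^2}{\tn g^2}.
\end{equation}
Only the lower bound for $I$ enters here. This is why the gap between smoothing and stability costs nothing.

Place $\Omega$ in the interior of a periodic cube. For $\mathbf j\in\mathbb Z^3$ put $\langle\mathbf j\rangle=(1+|\mathbf j|^2)^{1/2}$. Let $g_{\mathbf j}$ be the Fourier coefficient of $g$, with its $d$-components multiplied by $\langle\mathbf j\rangle^2$ and its $v$-components by $\langle\mathbf j\rangle$. Then $\|g\|_\sigma^2\asymp\sum\langle\mathbf j\rangle^{2\sigma}|g_{\mathbf j}|^2$. Applying \eqref{eq:variance} to the real and imaginary parts of each coefficient gives
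\[
 \mathbb E\|h^\xi\|_{-m}^2\lesssim\frac1n\sum_{\mathbf j\in\mathbb Z^3}\frac{\langle\mathbf j\rangle^{-2m}}{\langle\mathbf j\rangle^{-2\bn}+\alpha\langle\mathbf j\rangle^{2s}}\lesssim\frac{\eps^{2m-2\bn-3}}n=\eps^{2s+2m}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:clt}
Let $s\geq30$, let $p\in p^*+\cH^s$ be an interior parameter excited by $C^0$, and take $\alpha=1/n$. For $\phi\in C^\infty(\overline\Omega)$ and $j\in\{1,2,3\}$ put $f(d,v,\kappa)=\int\kappa_j\phi\,dx$. Then
\[
 \varsigma^2:=\sup_{0\neq g\in\cH^s}\frac{f(g)^2}{I(g,g)}<\infty,\qquad\sqrt n\int(\hat k_j-k_j)\phi\,dx\longrightarrow N(0,\varsigma^2)\ \text{ in distribution}.
\]
\end{thm}

The number $\varsigma^2/n$ is the supremum of the Cram\'er--Rao bounds along the lines $p+tg$. The estimator is thus asymptotically efficient in the model $\cD$.

\begin{proof}
By \eqref{eq:info}, $f(g)^2\lesssim\|g\|_{-\bn}^2\lesssim I(g,g)$. Hence $f=I(\cdot,g_\infty)$ for some $g_\infty$ in the completion of $\cH^s$ under $I$, and $I(g_\infty,g_\infty)=\varsigma^2$. Write also $f=Q(\cdot,g_n)$. Then $g_n$ minimizes
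\[
 Q(g,g)-2f(g)+\varsigma^2=I(g-g_\infty,g-g_\infty)+\alpha\|g\|_s^2 ,
\]
and the minimum tends to zero by density. Thus $g_n\to g_\infty$ with respect to $I$, $\sqrt\alpha\|g_n\|_s\to0$, and $\tn{g_n}$ is bounded. Lemma \ref{lem:linear} gives
\[
 f(h)=Q(h,g_n)=\xi(l'(p)g_n)+\oP(n^{-1/2}).
\]
The functions $l'(p)g_n$ converge in $L^2(\lambda_p\,dy)$ to a function $u$ of norm $\varsigma$. By the variance formula for $\xi$, we get $\sqrt nf(h)=\sqrt n\,\xi(u)+\oP(1)$. The central limit theorem for compound Poisson variables finishes the proof.
\end{proof}

\section{Optimality of the Results}

We now make the relabelling from the Introduction precise. No condition of excitation is needed in this section.

Let $p\in\cD$ be smooth and fix a compartment $j$. Write $\Lambda_i\theta=\nabla\cdot(D_i\nabla\theta+V_i\theta)$. For $\theta\in C_c^\infty(\Omega_0)$ define $h_\theta$ by
\begin{equation}\label{eq:htheta}
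\begin{gathered}
 \kappa_j=-\Lambda_{j+1}\theta,\qquad v_j=(D_j-D_{j+1})\nabla\theta+(V_j-V_{j+1})\theta,\\
 d_j=(D_{j+1}-D_j)\theta,
\end{gathered}
\end{equation}
with all other components zero. If $\nu=3$ we replace $d_j$ by zero, and if $\nu=2$ also $v_j$.

\begin{lemma}\label{lem:hidden}
Let $-\frac52\leq m\leq2$ and let $\chi$ be as in Lemma \ref{lem:forward}(c). Then $U=G'(p)h_\theta$ satisfies
\[
 \|\chi U\|_{L^2H^{m+\nu-2}}+\|(1-\chi)U\|_{L^2(\Omega\times(0,T))}\lesssim\|\theta\|_{H^m}.
\]
\end{lemma}

\begin{proof}
For $\nu=2$ this is Lemma \ref{lem:forward}(c) with $\sigma=m-2$. Let $\nu\geq3$. Then $\nabla\cdot v_j=(\Lambda_j-\Lambda_{j+1})\theta$, so $q_j=\Lambda_j\theta$. With $C=S(p)$ and $w$ as in \eqref{eq:A} for $\tp=p$, put
\[
 z_j=w_j+\theta C_j,\qquad z_{j+1}=w_{j+1}-\theta C_j,\qquad z_{j+2}=w_{j+2}.
\]
Then $U=\sum_iz_i$. Let dots stand for $\theta$ times a function of $(x,t)$ that is bounded in $C^{12}(\overline\Omega_1)$ together with its time derivative. We have
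\[
 \Lambda_i(\theta C_j)=C_j\Lambda_i\theta+2D_i\nabla\theta\cdot\nabla C_j+\cdots .
\]
The terms $C_j\Lambda_i\theta$ cancel in $F=(\partial_t-L_p)z$, and there remains
\[
 F_j=(\beta_j-2D_j\nabla\theta)\cdot\nabla C_j+\cdots,\qquad F_{j+1}=2D_{j+1}\nabla\theta\cdot\nabla C_j+\cdots,\qquad F_{j+2}=\cdots .
\]
Thus $F$ and $\partial_tF$ are bounded in $L^2H^{m-1}$ by $\|\theta\|_{H^m}$. Moreover $z(0)=0$ and $F(0)=0$, because $C(0)$ vanishes on $\Omega_1$. Lemma \ref{lem:forward}(c) bounds $z$ and $\partial_tz$ locally in $L^2H^{m+1}$, and $(1-\chi)z$ in $L^2$. This proves the case $\nu=3$.

For $\nu=4$ the vector $\beta_j=\nabla d_j+v_j$ contains no derivative of $\theta$. Hence the terms with $\nabla\theta$ cancel in $\sum_iF_i/D_i$, and this sum is bounded in $L^2H^m$. Therefore
\[
 \Delta U=\sum_i\frac{\partial_tz_i-F_i}{D_i}+(\text{terms of order at most one in }z)
\]
is locally bounded in $L^2H^m$. Elliptic regularity gives the claim.
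\end{proof}

It follows that the loss in Theorem \ref{thm:stability} is sharp. Suppose that \eqref{eq:stability} held for a smooth $p=\tp$ with $\|h\|_{\sigma'}$ on the left and $\sigma'>\sigma$. Lemma \ref{lem:hidden} with $m=\sigma+2$ would give $\|\Lambda_{j+1}\theta\|_{H^{\sigma'}}\lesssim\|\theta\|_{H^{\sigma+2}}$, which fails for rapidly oscillating $\theta$.

The same perturbations yield the statistical lower bound.

\begin{thm}\label{thm:lower}
Let $\bar p\in\cD$ be smooth and interior, with nonnegative rates and $\bar k_j\not\equiv0$ on $\Omega_0$. Let $s\geq30$, and let $\rho>0$ be so small that
\[
 \cN_\rho=\{p\in\bar p+\cH^s:\ \|p-\bar p\|_s\leq\rho,\ k_1,k_2,k_3\geq0\}\subset\cD .
\]
For every bolus $C^0$ there is $c>0$ such that, with $\eps_n=n^{-1/(2s+2\nu+4)}$,
\[
 \liminf_{n\to\infty}\ \inf_{\hat k_j}\ \sup_{p\in\cN_\rho}\mathbb P_p\big(\|\hat k_j-k_j\|_{L^2}\geq c\,\eps_n^s\big)\geq\tfrac12 ,
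\]
where the infimum is over all estimators based on the data \eqref{eq:data}. The same holds for $V_j$ with $\eps_n^{s+1}$ if $\nu\geq3$, and for $D_j$ with $\eps_n^{s+2}$ if $\nu=4$.
\end{thm}

\begin{proof}
Write $\eps=\eps_n$. In a cube in $\Omega_0$ on which $\bar k_j$ has a positive lower bound, choose $N\asymp\eps^{-3}$ disjoint balls with radius $\eps$ and centres $x_r$. Fix $0\neq\vartheta\in C_c^\infty(B_1)$ and $a\in(0,1]$. For $\tau\in\{0,1\}^N$ put
\[
 \theta_\tau(x)=a\,\eps^{s+2}\sum_{r=1}^N\tau_r(\Delta^2\vartheta)\Big(\frac{x-x_r}\eps\Big),\qquad p_\tau=\bar p+h_{\theta_\tau},
\]
where $h_\theta$ is formed with $\bar p$. Then $\|\theta_\tau\|_{H^m}\lesssim a\,\eps^{s+2-m}$ for $-4\leq m\leq s+2$. This is immediate at the two endpoints and follows by interpolation in between. Also $|h_{\theta_\tau}|\lesssim a\,\eps^s$. Hence $p_\tau\in\cN_\rho$ for small $a$ and large $n$.

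Lemma \ref{lem:hidden} with $m=\frac32-\nu$, Lemma \ref{lem:forward}(b) and \eqref{eq:K} give
\[
 \|\lambda_{p_\tau}-\lambda_{\bar p}\|_{L^2}\lesssim\|\theta_\tau\|_{H^{3/2-\nu}}+|h_{\theta_\tau}|^2\lesssim a\,\eps^{s+\nu+1/2}.
\]
The Kullback--Leibler divergence between the Poisson processes therefore satisfies
\[
 \mathrm{KL}(\mathbb P_{p_\tau},\mathbb P_{\bar p})\leq n\int\frac{(\lambda_{p_\tau}-\lambda_{\bar p})^2}{\lambda_{\bar p}}\,dy\lesssim a^2n\,\eps^{2s+2\nu+1}\lesssim a^2N .
\]
By the Varshamov--Gilbert bound, there are $J\geq2^{N/8}$ vectors $\tau$ that differ from zero and from each other in at least $N/8$ entries. The leading terms in \eqref{eq:htheta} have nonvanishing coefficients. For any two of these hypotheses, the $L^2$ distances between the $k_j$, the $V_j$ (if $\nu\geq3$) and the $D_j$ (if $\nu=4$) are thus at least constant multiples of $a\eps^s$, $a\eps^{s+1}$ and $a\eps^{s+2}$.

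Choose $a$ so small that all divergences are at most $\frac1{16}\log J$. By Fano's method \cite[Theorem 2.5]{Tsybakov}, for large $J$ every estimator then errs by at least half the minimal distance, with probability at least $\frac12$, under one of the hypotheses.
\end{proof}

If $C^0$ excites $\bar p$, which is the generic case by Proposition \ref{prop:generic}, then $\cN_\rho$ satisfies \eqref{eq:N} for small $\rho$. Theorems \ref{thm:upper} and \ref{thm:lower} then give matching bounds on $\cN_\rho$. This proves the table in the Introduction. When all parameters are unknown, the minimax rates for velocity and diffusion are $n^{-(s+1)/(2s+12)}$ and $n^{-(s+2)/(2s+12)}$.

\section{Conclusion}

We have determined the degree of ill-posedness and the minimax rates for the flow model of \cite{RBE}, for smooth parameters with distinct diffusivities that are known outside an interior region, and a generic known bolus. Direct reconstruction by penalized likelihood attains these rates. Unknown velocities cost one derivative in the perfusion map, and unknown diffusion costs another. Smooth regional averages can still be estimated at the parametric rate.

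Two questions remain open. The first concerns small or coinciding diffusion coefficients. Our constants come from a compactness argument and are not controlled in these limits, so the results do not cover the numerical tests in \cite{RBE}, where diffusion is very weak and equal in arteries and veins. The second concerns rough parameters. We have not tried to optimize the condition $s\geq30$, and defects with sharp edges would need a different treatment of the nonlinear terms.

\section*{Appendix}
\noindent\textbf{A Unique Continuation Lemma}
\medskip

The system in the proof of Lemma \ref{lem:inj} is coupled at second order. It behaves like a third order perturbation of $\Delta^2$, the borderline case in the theorem of Protter \cite{Protter}. We include a proof by the classical method of convexified Carleman weights.

\begin{lemmaA}
Let $W,Y\in H^2(\R^3)$ be vector-valued with compact support. Assume that, almost everywhere,
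\[
 |\Delta W|\leq c\Big(|W|+|\nabla W|+\sum_{l\leq2}|\nabla^lY|\Big),\qquad|\Delta Y|\leq c(|W|+|\nabla W|).
\]
Then $W=0$ and $Y=0$.
\end{lemmaA}

\begin{proof}
Suppose not. After a translation, the maximum of $x_1$ on the support of $(W,Y)$ is $0$. For $0<\delta\leq1$ and $\tau\geq1/\delta$ put $\varphi=\tau(x_1+x_1^2/(4\delta))$. On the slab $-\delta\leq x_1\leq0$ we have $\tau/2\leq\varphi'\leq\tau$ and $\varphi''=\tau/(2\delta)\leq\tau^2$. With $L^2$ norms, define
\[
 N_m(f)=\sum_{l\leq m}\tau^{m-l}\|e^\varphi\nabla^lf\| .
\]
Let $f\in H^2$ have compact support in the slab and put $g=e^\varphi f$. Then $e^\varphi\Delta f=M_+g+M_-g$, where $M_+=\Delta+\varphi'^2$ is symmetric and $M_-=-2\varphi'\partial_1-\varphi''$ is antisymmetric. Their commutator is $[M_+,M_-]=4\varphi''(\varphi'^2-\partial_1^2)$. Hence
\[
 \|e^\varphi\Delta f\|^2\geq\|M_+g\|^2+\frac{\tau^3}{2\delta}\|g\|^2 .
\]
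Since $\|\Delta g\|\leq\|M_+g\|+\tau^2\|g\|$, it follows that
\[
 \tau N_1(f)\leq N_2(f)\leq c(\delta\tau)^{1/2}\|e^\varphi\Delta f\|,
\]
with $c$ independent of $\delta$ and $\tau$.

Let $W_0$ and $Y_0$ be the products of $W$ and $Y$ with a smooth function of $x_1$ that equals $1$ for $x_1\geq-\delta/2$ and $0$ for $x_1\leq-\delta$. The commutator terms are supported in $-\delta\leq x_1\leq-\delta/2$. Their weighted norms are at most $E=c_\delta e^{\varphi(-\delta/2)}$, with $c_\delta$ independent of $\tau$. Therefore
\begin{align*}
 N_2(Y_0)&\leq c(\delta\tau)^{1/2}\big(N_1(W_0)+E\big),\\
 N_1(W_0)&\leq c(\delta/\tau)^{1/2}\big(N_1(W_0)+N_2(Y_0)+E\big).
\end{align*}
Since $(\delta/\tau)^{1/2}\leq\delta$, these give $N_1(W_0)\leq c'\delta(N_1(W_0)+E)$. Fix $\delta$ with $c'\delta\leq\frac12$. Then $N_1(W_0)\leq E$ and $N_2(Y_0)\lesssim\tau^{1/2}E$. The weight is strictly increasing on the slab, so letting $\tau\to\infty$ shows that $W$ and $Y$ vanish for $x_1>-\delta/2$. This contradicts the choice of the origin.
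\end{proof}

\end{document}
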